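\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Bandit Learning with Positive Externalities\\ and Unknown Head Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit model of Shah, Blanchet and Johari, an arm attracts users in proportion to the power $\alpha$ of its popularity, which is an initial head start plus the reward it has earned. They ask whether the platform needs to know the head starts and $\alpha$. We answer the worst-case version of this question. For $0<\alpha<1$ and head starts between $1$ and the horizon $T$, we determine the minimax regret, up to logarithmic factors, when the platform knows both, only $\alpha$, or neither. Not knowing the head starts costs a polynomial factor exactly when $\alpha>1/3$. Not knowing $\alpha$ either costs a further polynomial factor exactly when $1/4<\alpha<4/7$. At $\alpha=1/2$ the three rates are $T^{3/4}$, $T^{4/5}$ and $T^{9/11}$.
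\end{abstract}

\section{Introduction}

A platform rarely starts learning in an empty market. Some items already have an audience and others do not. An item that performs well may be good, or it may only be popular. The difference matters, because a better item with a small audience can win in the long run if the platform promotes it.

Shah, Blanchet and Johari \cite{SBJ} introduced a multiarmed bandit (MAB) model of such markets. Arm $a$ has a quality $\mu_a$ and an initial popularity $\theta_a$, which we call its head start. Each reward adds one to its popularity, and its share of the users is proportional to its popularity raised to the power $\alpha$. For $0<\alpha<1$ they show that the optimal regret on a fixed instance has order $T^{1-\alpha}\ln^\alpha T$. Their Balanced Exploration (BE) algorithm nearly attains this rate without knowing $\theta$ or $\alpha$, and a variant that knows both attains it exactly. They conjecture that knowledge of $\theta$ is unnecessary, and they leave the same question open for $\alpha$.

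In that asymptotic regime the rewards collected during exploration swamp the head starts. We ask how far the guarantees can be strengthened to hold uniformly, for arbitrarily small gaps and for head starts as large as the horizon. Exploration can then no longer erase a head start. To separate quality from popularity, the platform has to move the market and measure the response, and it cannot undo the move.

We obtain the following results, summarized in Table~\ref{tbl}.

{\bf Lower bounds.} In Section~\ref{sec:lower} we prove minimax lower bounds for three levels of prior knowledge. All come from one family of markets, in which an incumbent faces smaller challengers. We also show that for $\alpha\ge1$ the regret is $\Omega(T/\ln T)$ even when $\theta$ and $\alpha$ are known.

{\bf Optimal algorithm.} In Section~\ref{sec:alg} we give an algorithm, Cost-Balanced Exploration, that matches all three bounds up to logarithmic factors for every $\alpha\in(0,1)$ and every fixed number of arms.

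{\bf The value of knowing the parameters.} The table shows that $\theta$ can be dispensed with, at a logarithmic cost, if and only if $\alpha\le1/3$. Once $\theta$ is unknown, $\alpha$ can be dispensed with if and only if $\alpha\le1/4$ or $\alpha\ge4/7$. These are worst-case statements, and they do not contradict the fixed-instance conjecture of \cite{SBJ}.

\begin{table}[t]
\centering
\def\arraystretch{1.9}
\begin{tabular}{l||c|c|c|c|c|c|}
Range of $\alpha$ & $(0,\frac14]$ & $[\frac14,\frac13]$ & $[\frac13,\frac12]$ & $[\frac12,\frac47]$ & $[\frac47,\frac23]$ & $[\frac23,1)$\\ \hline\hline
Level 0: $\theta$ and $\alpha$ known & \multicolumn{3}{c|}{$\frac{1+\alpha}{1+2\alpha}$} & \multicolumn{3}{c|}{$\frac{2-\alpha}{3-2\alpha}$}\\ \hline
Level 1: only $\alpha$ known & \multicolumn{2}{c|}{$\frac{1+\alpha}{1+2\alpha}$} & $\frac45$ & \multicolumn{2}{c|}{$\frac{2}{3-\alpha}$} & $\frac{4-3\alpha}{5-4\alpha}$\\ \hline
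Level 2: neither known & $\frac{1+\alpha}{1+2\alpha}$ & $\frac56$ & $\frac{1+7\alpha}{1+9\alpha}$ & $\frac{8-7\alpha}{10-9\alpha}$ & $\frac{2}{3-\alpha}$ & $\frac{4-3\alpha}{5-4\alpha}$\\ \hline
\end{tabular}
\caption{The exponent $\rho$ of the minimax regret. For each entry we prove a lower bound $\Omega(T^\rho)$ and an upper bound $\tO(T^\rho)$, where $\tO$ hides a fixed power of $\ln T$.}
\label{tbl}
\end{table}

\section{Related work}

The closest work is \cite{SBJ}. Besides the model, we take two ideas from it: rewards earned by an abandoned arm keep diverting users, and exploration is best scheduled in rewards instead of pulls. Zhou et al.\ \cite{ZLDD} study a variant in which users choose the arms and the platform pays incentives. Both papers fix the instance as $T$ grows. We know of no earlier minimax rates for the model.

The confounding of quality with popularity has been studied in other models. Tennenholtz et al.\ \cite{TMMAB} show that a saturating popularity bias can make quality unidentifiable in ranking, and they restore identifiability through diversity of user features. Faw et al.\ \cite{FCH} study feedback that is distorted by the fraction of past pulls, with unknown initial biases. In our setting there are no user features, popularity changes the actual rewards, and the only means of identification is the market's response to the platform.

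Our problem also resembles rising rested bandits \cite{HKR}, where an arm improves as it is pulled and a single arm is optimal. For linear improvement, Amichay and Mansour \cite{AM} prove that the minimax regret is $\tilde\Theta(T^{4/5})$. The entry $4/5$ in Table~\ref{tbl} has the same cause: a slope must be estimated, and splitting effort between improving arms is wasteful. In rested bandits, however, arms do not affect one another. Here they do, which makes exploration more costly and also lets one arm be used to measure another.

\section{Preliminaries}

We recall the model, fix the class of instances, and reduce the benchmark to a deterministic quantity.

\subsection{Model}

{\bf Arms and rewards.} There are $m\ge2$ arms. At time $t$ the platform pulls an arm $I_t$ and observes only the reward $X_t\in\{0,1\}$. We call a unit reward a {\em success}. Let $S_a(t)$ be the number of successes of arm $a$ up to time $t$. Its {\em popularity} is $N_a(t)=\theta_a+S_a(t)$, and the vector $N(t)$ is the {\em state}. In state $x$, a pull of arm $a$ succeeds with probability $\mu_a\lambda_a(x)$, where
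\[
\lambda_a(x)=\frac{x_a^\alpha}{\sum_c x_c^\alpha}.
\]

{\bf Instances.} Fix $m$, a number $\underline\mu\in(0,1)$, and a compact interval $\mathcal I\subset(0,1)$. An {\em instance} for horizon $T$ is a triple
\[
\nu=(\alpha,\mu,\theta)\in\mathcal I\times[\underline\mu,1]^m\times[1,T]^m .
\]
Policies may be randomized, and they know $T$ and this class. A {\em level-0} policy is also told $\alpha$ and $\theta$. A {\em level-1} policy is told $\alpha$. A {\em level-2} policy is told neither.

{\bf Notation.} Throughout,
\[
\gamma=\max\{\alpha,1-\alpha\}.
\]
We take $T$ to be large. The symbols $O$, $\lesssim$ and $\asymp$ hide constants that depend only on $m$, $\underline\mu$ and $\mathcal I$, and in the lower bounds on the fixed $\alpha$. The $a$th unit vector is $e_a$.

\subsection{The oracle and regret}

Let $\Gamma_T=\sum_{t\le T}X_t$, and let $V_T^*$ be the largest value of $\E[\Gamma_T]$ attainable by a policy that knows $\nu$. The regret of a policy is
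\[
R_T=V_T^*-\E[\Gamma_T].
\]
The oracle of \cite{SBJ} always pulls an arm of highest quality. With large head starts, that arm may be unable to catch up by time $T$, so we use the stronger benchmark. Our upper bounds therefore hold for both. Proposition~\ref{prop:oracle} below gives a lower bound for their benchmark.

The mean wait for a success of arm $a$ in state $x$ is
\[
w_a(x)=\frac1{\mu_a\lambda_a(x)}=\frac1{\mu_a}\Big(1+\sum_{c\ne a}(x_c/x_a)^\alpha\Big).
\]
It is at least $1$, decreasing in $x_a$, and increasing in the other coordinates. Put
\[
\tau_a(x,v)=\int_0^v w_a(x+se_a)\,ds .
\]
Define the {\em fluid value} $v_a(x)$ by $\tau_a(x,v_a(x))=T$, and let $v^*=\max_a v_a(\theta)$. The function $\tau_a(x,\cdot)$ is concave with slope at least $1$. In particular, for $u\ge0$,
\begin{equation}\label{eq:slope}
\tau_a(x,v)\ge T-u\quad\Longrightarrow\quad v\ge v_a(x)-u .
\end{equation}
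We compare real time with a clock that charges each success its mean wait:
\[
L_T=\sum_{t\le T}X_t\,w_{I_t}(N(t-1)).
\]

\begin{proposition}\label{prop:fluid}
The following hold on every instance.
\begin{enumerate}
\item Under any policy, $\E|L_T-T|=O(T^\gamma\ln T)$.
\item Under any policy, $\Gamma_T\le v^*+|L_T-T|$.
\item Always pulling arm $a$ gives $\E[\Gamma_T]\ge v_a(\theta)-O(T^\gamma\ln T)$.
\end{enumerate}
Consequently $V_T^*=v^*+O(T^\gamma\ln T)$.
\end{proposition}

The error term is polynomially smaller than every rate in Table~\ref{tbl}. The table is therefore unchanged if the benchmark is the best fixed arm. All proofs are in the Appendix.

\section{Lower bounds}\label{sec:lower}

The entry of Table~\ref{tbl} at level $i$ is $1-1/d_i(\alpha)$, where
\begin{align*}
d_0&=3+\frac{\gamma}{1-\gamma},\\
d_1&=\max\Big\{d_0,\ 5+\frac{\min\{\gamma,\,2(\alpha+\gamma-1)\}}{1-\gamma}\Big\},\\
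d_2&=\max\Big\{d_1,\ 5+\frac{\min\{\gamma,\,2\alpha\}}{2(1-\gamma)}\Big\}.
\end{align*}

We first explain these expressions heuristically. Take an incumbent with popularity of order $T$ and a challenger with popularity of order $\kappa T$, whose fluid values differ by $\eps T$. A policy must find the better arm before it wastes $\eps T$ on the other. A success of the incumbent costs a constant. A success of the challenger takes $\kappa^{-\alpha}$ pulls and diverts $\kappa^{\alpha-1}$ later users, so it costs $\kappa^{-\gamma}$. The budget thus buys $n_1=\eps T$ successes of the incumbent and $n_2=\eps T\kappa^\gamma$ of the challenger. The challenger's popularity grows by the fraction $z=\eps\kappa^{\gamma-1}$, and the smallest relevant $\kappa$ has $z=1$.

At level 0 it suffices to estimate the success rates. This requires $n_2\ge\eps^{-2}$, which gives $d_0$.

At level 1 the policy must also measure a response of the market to relative precision $\eps$. Promoting the challenger changes the incumbent's rate by the fraction $\kappa^\alpha z$, which is observed through $n_1$ successes. Promoting the incumbent changes the challenger's rate by the fraction $\eps$, which is observed through $n_2$ successes. The better of the two measurements gives $d_1$. They trade places at $\alpha=2/3$.

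At level 2 one more measurement is needed. It can be the effect of promoting the incumbent, of order $\eps$, or the curvature of the challenger's growth, of order $z^2$. The hardest challenger now has an intermediate size, with $z^2=\eps$, and this gives $d_2$.

\begin{theorem}\label{thm:lower}
Fix $\alpha$ in the interior of $\mathcal I$ and $i\in\{0,1,2\}$. There is $c>0$ such that, for all large $T$, every level-$i$ policy has
\[
R_T\ge c\,T^{1-1/d_i(\alpha)}
\]
on some instance. The externality exponent of this instance equals $\alpha$ if $i\le1$, and is within $1/\ln T$ of $\alpha$ if $i=2$.
\end{theorem}

Each $d_i$ is Lipschitz on $\mathcal I$, so moving $\alpha$ by $1/\ln T$ changes the rate by only a constant factor.

The price of unknown head starts also appears under the benchmark of \cite{SBJ}. In the range below, the level-0 exponent is strictly less than $4/5$.

\begin{proposition}\label{prop:oracle}
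If $1/3<\alpha<2/3$, then on some instance with exponent $\alpha$, any given level-1 policy earns $\Omega(T^{4/5})$ less in expectation than always pulling an arm of highest quality.
\end{proposition}

For stronger externalities no exponent below one is possible, which is why we concentrate on $\alpha<1$.

\begin{proposition}\label{prop:strong}
Let $\alpha\ge1$, with the same ranges for $\mu$ and $\theta$. Every level-0 policy has worst-case regret $\Omega(T/\ln T)$ if $\alpha=1$, and $\Omega(T)$ if $\alpha>1$.
\end{proposition}

\section{Optimal algorithms}\label{sec:alg}

BE gives every arm the same number of successes. Since a success can cost polynomially more on one arm than on another, we give every arm the same regret budget. The costs depend on unknown popularities, so a pilot phase first estimates these within constant factors.

\subsection{Measuring the response of the market}

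A {\em run} $a^n$ pulls arm $a$ until it has $n$ more successes. A {\em round} has a {\em pivot} arm $b$ and sizes $n_a\le n_b$. It begins with a warm-up run $a^{n_a}$ for every arm, including $b$. Then, for each $a\ne b$, it plays the {\em experiment}
\[
b^{n_b}\ a^{n_a}\ b^{n_b}\ a^{n_a}\ b^{n_b}.
\]
Where two runs meet, we can estimate the mean waits of both arms in the same state.

For a run $c^n$ of an experiment, let $G_0,\dots,G_{n-1}$ be the waiting times for its successes. Fit a polynomial $\hat\phi$ of degree at most $\lceil2\ln T\rceil$ to the points $(j/n,G_j)$ by least squares. Put
\[
\eta(n)=\frac{\ln^3T}{\sqrt n}.
\]
A candidate instance, together with the observed success counts, determines values $w$ and $\bar w$ of $w_c$ at the start and end of the run. The candidate {\em passes} the run if $|\hat\phi(0)/w-1|\le\eta(n)$ and $|\hat\phi(1)/\bar w-1|\le\eta(n)$.

Let $\mathcal C$ be the set of instances that agree with what the policy was told and have passed all such runs so far. If $\mathcal C$ ever becomes empty, the policy pulls arm $1$ from then on.

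\subsection{Cost-balanced exploration}

\begin{definition}
{\bf Cost-Balanced Exploration (CBE) at level $i$.}
\begin{enumerate}
\item {\em Pilot phase.} Start with $n=\lceil\ln^8T\rceil$. Play two rounds with all sizes equal to $n$, with pivots $1$ and $2$. Stop if $\alpha$ varies by at most $1/\ln T$ over $\mathcal C$, and the current popularity of some arm varies by at most a factor $2$ over $\mathcal C$. Otherwise double $n$ and repeat.
\item {\em Exploration phase.} Take any member of $\mathcal C$, with exponent $\hat\alpha$ and current state $\hat x$. Let $\hat\gamma=\max\{\hat\alpha,1-\hat\alpha\}$ and $b\in\arg\max_a\hat x_a$. Set
\begin{gather*}
\eps=T^{-1/d_i(\hat\alpha)},\qquad M=\max\{\hat x_b,\,T\eps^{1/\hat\alpha}\},\qquad y=\eps\,(T/M)^{\hat\alpha},\\
r_a=\max\{\hat x_a/M,\ y^{1/(1-\hat\gamma)}\}.
\end{gather*}
Play one round with pivot $b$ and sizes $n_a=\lceil yMr_a^{\hat\gamma}\rceil$.
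\item {\em Exploitation phase.} Take any member of the updated $\mathcal C$. Commit to an arm that, under this member, has the largest fluid value from the current state.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:upper}
For each $i\in\{0,1,2\}$, CBE at level $i$ satisfies
\[
R_T=\tO\big(T^{1-1/d_i(\alpha)}\big)
\]
uniformly over all instances $(\alpha,\mu,\theta)$.
\end{theorem}

In particular, a single level-2 policy attains the last row of Table~\ref{tbl} for all $\alpha\in\mathcal I$. It need not learn $\alpha$ to precision $\eps$. That precision can be out of reach when all arms are about equally popular, but then $\alpha$ has little effect on which arm is best.

\section{Discussion and conclusions}

The analysis suggests three lessons for platforms that enter an existing market.
\begin{enumerate}
\item Records of past popularity can reduce regret by a polynomial factor, and they do so exactly when $1/3<\alpha<1$.
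\item Without such records, a challenger's quality is found by promoting one item and watching another. Which item should be watched depends on the strength of the externality.
\item When that strength is also unknown, a challenger of intermediate size can be harder to assess than either a newcomer or an equal rival.
\end{enumerate}

We have not optimized the logarithmic factors, the dependence on $m$ and $\underline\mu$, or the computation of $\mathcal C$. Our upper bounds do not cover head starts larger than $T$, and we have not determined the rate when $\theta$ is known but $\alpha$ is not.

\newpage
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:fluid}}

Given the past and $I_t$, the reward $X_t$ has mean $1/w_{I_t}(N(t-1))$. So $L_t-t$ is a martingale. Just before its $j$th success an arm has popularity at least $j$, and all popularities are at most $2T$. Since $\gamma\ge\max\{\alpha,1/2\}$,
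\[
\E(L_T-T)^2\le\E\sum_{t\le T}X_t\,w_{I_t}(N(t-1))^2\lesssim\sum_{j=1}^T(T/j)^{2\alpha}\le\sum_{j=1}^T\frac{T^{2\gamma}}{j}.
\]
This proves Part 1.

The $j$th success of arm $a$ adds at least $w_a(\theta+(j-1)e_a)$ to $L_T$. If $\Gamma_T>v^*$, concavity and the slope bound give
\[
L_T\ge\sum_a\tau_a(\theta,S_a(T))\ge\sum_a\frac{S_a(T)}{\Gamma_T}\,\tau_a(\theta,\Gamma_T)\ge T+\Gamma_T-v^*.
\]
This proves Part 2.

If only arm $a$ is pulled, then $L_T\le w_a(\theta)+\tau_a(\theta,\Gamma_T)$, and $w_a(\theta)=O(T^\alpha)$. Part 3 follows from \eqref{eq:slope} and Part 1. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

{\bf The base instance.} Let $d\ge d_0$, $\eps=T^{-1/d}$ and $\kappa\in[\eps^{1/(1-\gamma)},1]$. Since $d_0=2+1/(1-\gamma)$, we have
\[
T^\gamma\ln T=o(\eps T)\qquad\text{and}\qquad T\eps^{1/(1-\gamma)}\ge\eps^{-2}.
\]
Arm $1$ is the incumbent, with $\theta_1=M=\beta T$ for a small constant $\beta$. Arms $2,\dots,m$ are identical challengers, with $\theta_a=K=\kappa M$. In this subsection $\tau_a(v)$ and $v_a$ refer to the initial state.

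Let $\bar\mu=(1+\underline\mu)/2$, and choose the qualities so that $v_a=\bar\mu T$ for all $a$. Then $\mu_a=\bar\mu+O(\beta^\alpha)$. Fix $\beta<1/2$ so small that these qualities lie in a compact subset of $(\underline\mu,1)$. Put
\[
n_1=\lceil\eps T\rceil,\qquad n_2=\lceil\eps T\kappa^\gamma\rceil,\qquad z=\eps\kappa^{\gamma-1}\in[\eps,1].
\]
Then $n_1/M\asymp\eps$ and $n_2/K\asymp z$. Let $B$ be the set of vectors $s\ge0$ with $s_1\le n_1$ and $\sum_{a\ge2}s_a\le n_2$.

A {\em perturbation} is a smooth family of instances $\nu_h$, $|h|\le\eps$, where $\nu_0$ is the base instance, the challengers stay identical, and each parameter stays within a factor $1+O(\eps)$ of its base value. As $\eps\ln T\to0$, all mean waits change by factors $1+o(1)$. So orders of magnitude are unaffected, and $v_a=\bar\mu T+o(T)$. Moreover $w_a(\theta+ve_a)\asymp1$ whenever $v\asymp T$.

\begin{lemma}\label{lem:two}
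Suppose a perturbation satisfies, for all $|h|\le\eps$, $s\in B$ and $a\ge2$,
\begin{gather}
|\partial_h(v_1-v_2)|\gtrsim T,\label{eq:L1}\\
n_1\,|\partial_h\ln w_1(\theta+s)|^2+n_2\,|\partial_h\ln w_a(\theta+s)|^2\lesssim\eps^{-2},\label{eq:L2}
\end{gather}
where derivatives are taken at fixed $s$. Then there is a constant $c_0>0$ such that any policy, run unchanged on $\nu_{c_0\eps}$ and $\nu_{-c_0\eps}$, has $v^*-\E[\Gamma_T]\gtrsim\eps T$ on one of them.
\end{lemma}

\begin{proof}
{\em Step 1: the instances look alike.} This is the usual change-of-measure argument \cite{LS}. Let $\sigma$ be the first time at which the incumbent has $n_1$ successes or the challengers together have $n_2$, with $\sigma=T$ if neither happens. Let $E$ be the event that the challengers have $n_2$ successes at time $\sigma$.

Let $p_t,p_t'$ be the success probabilities of pull $t$ in the two instances, given the same history. For $t\le\sigma$, \eqref{eq:L2} bounds $\ln^2(p_t/p_t')$ by $O(c_0^2/n_1)$ if $I_t=1$, and by $O(c_0^2/n_2)$ otherwise. Both probabilities are bounded away from $1$, so the Bernoulli divergence is at most
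\[
\frac{(p_t-p_t')^2}{p_t'(1-p_t')}\lesssim p_t\ln^2(p_t/p_t').
\]
By the chain rule, the divergence between the laws of the history up to $\sigma$ is at most a constant times
\[
c_0^2\,\E\Big[\frac{S_1(\sigma)}{n_1}+\frac{\sum_{a\ge2}S_a(\sigma)}{n_2}\Big]\le2c_0^2 .
\]
Fix $c_0$ so that, by Pinsker's inequality, the two probabilities of $E$ differ by at most $1/2$.

By \eqref{eq:L1} there is $G\asymp\eps T$ such that $v_1-v_2\ge G$ in one instance and $v_2-v_1\ge G$ in the other. The {\em wrong event} is $E$ in the first and $E^c$ in the second. In one of them it has probability at least $1/4$. Fix that instance.

{\em Step 2: the wrong event is costly.} We claim that for a small constant $c_1$, the wrong event and $|L_T-T|\le c_1\eps T$ together imply $\Gamma_T<v^*-c_1\eps T$.

Suppose not, and write $n=\Gamma_T$. Proposition~\ref{prop:fluid} gives $|n-v^*|\le c_1\eps T$. Hence $\tau_a(n)\ge T-O(c_1\eps T)$ for the better of arms $1$ and $2$, and $\tau_a(n)\ge T+G-O(c_1\eps T)$ for the worse.

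Let $u$ be the total number of successes of the challengers. Let $k\in\{u,n-u\}$ be the number of successes on the worse side. Define
\begin{align*}
\psi(u)&=\tau_2(u)-\frac un\tau_2(n),\\
P&=\sum_{t\le T:\,I_t=1}X_t\big[w_1(N(t-1))-w_1(\theta+S_1(t-1)e_1)\big].
\end{align*}
Both are nonnegative. As in the proof of Proposition~\ref{prop:fluid}, and because $\tau_2$ is subadditive, $L_T\ge\tau_1(n-u)+\tau_2(u)+P$. Concavity of $\tau_1$ now gives
\begin{equation}\label{eq:excess}
L_T-T+O(c_1\eps T)\ \ge\ \frac knG+\psi(u)+P .
\end{equation}
We show that the right side is $\gtrsim\eps T$, with a constant independent of $c_1$. For small $c_1$ this is a contradiction. Since $M\asymp T$, we have $-\tau_2''\gtrsim1/T$ on $[0,T]$, and so
\begin{equation}\label{eq:psi}
\psi(u)\gtrsim u(n-u)/T .
\end{equation}

\underline{Case 1 ($k\ge n_1$).} If $k\ge n/2$, the first term in \eqref{eq:excess} suffices. Otherwise \eqref{eq:psi} gives $\psi(u)\gtrsim k\ge\eps T$.

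This case covers the wrong event $E^c$, because $n>n_1+n_2$. So in the remaining cases the incumbent is better, $E$ holds, and $n_2\le u<n_1$.

\underline{Case 2 ($\alpha\le1/2$).} At least $n-2n_1\asymp T$ successes of the incumbent occur after $\sigma$. By then some challenger has gained at least $n_2/m$ successes, where $n_2\lesssim K$. So each of these successes adds to $P$ at least a constant times
\[
n_2K^{\alpha-1}T^{-\alpha}\asymp\eps\kappa^{\gamma+\alpha-1}=\eps .
\]
Thus $P\gtrsim\eps T$.

\underline{Case 3 ($\alpha>1/2$).} The function $\psi$ is concave, $\psi(n)=0$, and $n_2\le u\le n/2$. So $\psi(u)\ge\psi(n_2)/2$. For some constants $c,C>0$,
\[
\psi(n_2)/n_2\ \ge\ w_2(\theta+n_2e_2)-\tau_2(n)/n\ \ge\ c\kappa^{-\alpha}-C.
\]
Also $\psi(n_2)/n_2\gtrsim1$ by \eqref{eq:psi}. Together these give $\psi(u)\gtrsim n_2\kappa^{-\alpha}\ge\eps T$.

This proves the claim. By Proposition~\ref{prop:fluid} and Markov's inequality, $|L_T-T|\le c_1\eps T$ with probability $1-o(1)$. Using Part 2 of that proposition on the remaining outcomes,
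\[
v^*-\E[\Gamma_T]\ge(1/4-o(1))\,c_1\eps T-\E|L_T-T|\gtrsim\eps T.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:fluid}, the conclusion of the lemma implies $R_T\gtrsim\eps T$. We now give one perturbation for each level. A lower bound at one level also holds at higher levels, so level $i\ge1$ needs treatment only when $d_i>d_{i-1}$. To check \eqref{eq:L1} we use
\[
\partial_hv_a=-\frac{(\partial_h\tau_a)(v_a)}{w_a(\theta+v_ae_a)},
\]
whose denominator has order $1$.

{\bf Level 0.} Take $d=d_0$ and $\kappa=\eps^{1/(1-\gamma)}$. Multiply the challengers' quality by $e^h$, leaving $\alpha$ and $\theta$ unchanged. Then $\partial_h\tau_1=0$ and $(\partial_h\tau_2)(v_2)=-T$, which gives \eqref{eq:L1}. The left side of \eqref{eq:L2} is $n_2\asymp\eps^{-2}$.

The other two perturbations keep every initial wait $w_a(\theta)$ fixed. For them, write $\lambda=\lambda_2(\theta)\asymp\kappa^\alpha$ and
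\[
\ell_a=\alpha\ln(1+s_a/K)-\alpha\ln(1+s_1/M),\qquad a\ge2,
\]
evaluated with the parameters of $\nu_h$. Directly from the definition of $w$,
\[
\frac{w_1(\theta+s)}{w_1(\theta)}=1+\lambda\sum_{a\ge2}(e^{\ell_a}-1),\qquad
\frac{w_a(\theta+s)}{w_a(\theta)}=e^{-\ell_a}\,\frac{w_1(\theta+s)}{w_1(\theta)} .
\]
The first ratio is at least $\lambda_1(\theta)\gtrsim1$, and $|\ell_a|\lesssim z\le1$ on $B$. Suppose that $\partial_h\ell_a=O(\eps)$ on $B$. Since $n_2\le n_1$, the left side of \eqref{eq:L2} is then at most a constant times
\begin{equation}\label{eq:info}
n_1z^2(\partial_h\lambda)^2+(n_1\lambda^2+n_2)\,\eps^2 .
\end{equation}

{\bf Level 1.} Take $d=d_1>d_0$ and $\kappa=\eps^{1/(1-\gamma)}$. Replace $M$ by $Me^h$, and adjust the qualities to keep every $w_a(\theta)$ fixed. Then $\partial_h\ell_a=O(\eps)$ and $\partial_h\lambda=-\alpha\lambda_1(\theta)\lambda$. As $\eps\le z$, \eqref{eq:info} has order at most
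\begin{equation}\label{eq:info1}
n_1\lambda^2z^2+n_2\eps^2\asymp T\eps^3\big(\kappa^{2(\alpha+\gamma-1)}+\kappa^\gamma\big).
\end{equation}
By the definition of $d_1$ this has order $\eps^{-2}$, which gives \eqref{eq:L2}.

For \eqref{eq:L1}, use the identity
\[
w_a(\theta+se_a)=w_a(\theta)\big[\lambda_a(\theta)+(1-\lambda_a(\theta))(1+s/\theta_a)^{-\alpha}\big].
\]
Both $\lambda_1(\theta)$ and $\theta_1$ increase with $h$, so $\partial_h\tau_1\ge0$. For a challenger,
\[
\partial_hw_2(\theta+se_2)=-\frac{\alpha\lambda_1(\theta)}{\mu_2}\big(1-(1+s/K)^{-\alpha}\big),
\]
so $-(\partial_h\tau_2)(v_2)\gtrsim T$. Hence $\partial_h(v_2-v_1)\gtrsim T$.

{\bf Level 2.} Take $d=d_2>d_1$ and $\kappa=\eps^{1/(2(1-\gamma))}$, so that $z^2=\eps$. Let $\Lambda=\ln(1/\kappa)\asymp\ln T$. Keep the qualities fixed and set
\[
\alpha_h=\alpha e^{h/\Lambda},\qquad K_h=Ke^{h/\Lambda},\qquad M_h=K_h\exp(\Lambda e^{-h/\Lambda}).
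\]
Then $(K_h/M_h)^{\alpha_h}=\kappa^\alpha$, so the initial shares and waits do not depend on $h$. Also $|\alpha_h-\alpha|\le1/\ln T$ and $\partial_h\ln M_h=-1+o(1)$.

With $\xi=s_a/K_h\lesssim z$,
\[
\partial_h\big[\alpha_h\ln(1+s_a/K_h)\big]=\frac{\alpha_h}{\Lambda}\Big(\ln(1+\xi)-\frac{\xi}{1+\xi}\Big)=O(z^2)=O(\eps).
\]
The other term of $\ell_a$ has derivative $O(s_1/M)=O(\eps)$. So \eqref{eq:info} applies with $\partial_h\lambda=0$. It has order $T\eps^3\kappa^{\min\{\gamma,2\alpha\}}=\eps^{-2}$, which gives \eqref{eq:L2}.

For the incumbent, $\mu_1w_1(\theta+se_1)=1+(m-1)\kappa^\alpha(1+s/M_h)^{-\alpha_h}$, so $\partial_h\tau_1=O(\kappa^\alpha T)=o(T)$. For a challenger,
\[
\mu_2w_2(\theta+se_2)=1+\Big(\frac{M_h}{K_h+s}\Big)^{\alpha_h}+(m-2)\Big(\frac{K_h}{K_h+s}\Big)^{\alpha_h}.
\]
The integral of this over $[0,v_2]$ has partial derivative of order $T$ in $\ln M_h$. Its partial derivatives in $\ln K_h$ and $\alpha_h$ are $O(T)$, because
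\[
\int_0^{2T}(T/s)^{\alpha_h}\big(1+|\ln(T/s)|\big)\,ds=O(T).
\]
These last two parameters move at speed $O(1/\ln T)$. Hence $|(\partial_h\tau_2)(v_2)|\asymp T$, and \eqref{eq:L1} holds. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

Use the level-1 perturbation with $\kappa=1$ and $d=5$, which exceeds $d_0$ in this range. Then \eqref{eq:info1} has order $T\eps^3=\eps^{-2}$, and the verification of \eqref{eq:L1} is unchanged.

At $h=0$ all arms are identical. As $h$ increases, $\mu_2$ and $v_2-v_1$ increase while $\mu_1$ decreases. So in each $\nu_h$, an arm of highest quality has fluid value $v^*$. Lemma~\ref{lem:two} and Part 3 of Proposition~\ref{prop:fluid} finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:strong}}

Let $\bar\mu=(1+\underline\mu)/2$, $\beta=(1-\bar\mu)/16$ and $H=\beta T/\sum_{j\le T}j^{-\alpha}$. It suffices to prove a bound $\Omega(H)$. Give arm $1$ quality $\bar\mu$ and head start $H^{1/\alpha}$. Give the other arms head start $1$, and quality $\underline\mu$ in instance $\nu^-$ or quality $1$ in instance $\nu^+$.

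The identity $\E L_T=T$ holds for all $\alpha$. Applied to single-arm policies, it gives $V_T^*\ge\bar\mu T-O(\ln T)$ in $\nu^-$ and $V_T^*\ge(1-\beta)T-O(\ln T)$ in $\nu^+$.

Let $U$ count the pulls of arms other than $1$. In $\nu^-$ we have $R_T\ge(\bar\mu-\underline\mu)\E U-O(\ln T)$, so we may assume $\E U\le H/4$ there. Let $E$ be the event that $U<H$ and none of these pulls succeeds. Until the first success, each succeeds with probability at most $1/H$. So in $\nu^-$ the event $E$ has probability at least $1-2\E U/H\ge1/2$.

On $E$ the likelihood ratio of $\nu^+$ to $\nu^-$ is at least $(1-1/H)^H\ge1/4$. Thus $E$ has probability at least $1/8$ in $\nu^+$. On $E$ all reward comes from arm $1$, whose total reward can be coupled below a $\mathrm{Binomial}(T,\bar\mu)$ variable. Therefore $T-\E[\Gamma_T]\ge2\beta T-\sqrt T$ in $\nu^+$, and the regret there is $\Omega(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

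For the analysis, let the algorithm continue beyond time $T$. We show what one experiment reveals, then what the exploration phase reveals, and finally what it costs.

\subsubsection{One experiment}

\begin{lemma}\label{lem:run}
Given the past, the true instance passes a run $c^n$ of an experiment with probability at least $1-T^{-2}$, provided $\ln^8T\le n\le T$.
\end{lemma}

\begin{proof}
Let the run start in state $x$. The warm-up ensures $x_c\ge n$. The $G_j$ are independent geometric variables with means $\phi(j/n)$, where $\phi(u)=w_c(x+une_c)$ lies in $[\phi(0)/2,\phi(0)]$ for $u\in[0,1]$.

Let $k=\lceil2\ln T\rceil$. We can write $\phi=1/\mu_c+A(1+\zeta)^{-\alpha}$, where $0\le A\le\phi(0)$ and $\zeta=(u-\frac12)n/(x_c+\frac n2)\in[-\frac13,\frac13]$. Truncating the binomial series gives a polynomial of degree $k$ within $\phi(0)3^{-k}\le\phi(0)T^{-2}$ of $\phi$.

The variables $\xi_j=G_j-\phi(j/n)$ are independent and centered, with sub-exponential norm $O(\phi(0))$. For a unit vector $U$, Bernstein's inequality \cite[Theorem 2.8.2]{V} gives $|\langle U,\xi\rangle|=O(\phi(0)\ln T)$ with probability at least $1-T^{-3}$. Apply this to an orthonormal basis of the polynomials of degree at most $k$ on the grid $\{j/n\}$. With probability at least $1-T^{-2}$, the difference $P$ between $\hat\phi$ and the truncated series then has root mean square on the grid at most
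\[
O\big(\phi(0)\sqrt{k/n}\,\ln T\big)+\phi(0)T^{-2}.
\]

Markov's polynomial inequality \cite{BE} states that $\|P'\|_\infty\le2k^2\|P\|_\infty$ on $[0,1]$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4k^2)$, which contains $\gtrsim n/k^2$ grid points. Hence $\|P\|_\infty$ is $O(k)$ times the root mean square. Altogether
\[
\|\hat\phi/\phi-1\|_\infty=O\big(n^{-1/2}\ln^{5/2}T\big)\le\eta(n).\qedhere
\]
\end{proof}

Call an outcome {\em good} if the true instance passes each of the first $T$ experiment runs whose size lies in $[\ln^8T,T]$. This has probability at least $1-1/T$, and we assume it from now on. We will see that there are then only $O(\ln T)$ runs, all with sizes in this range. So the true instance $\nu$ stays in $\mathcal C$.

Let $\nu'\in\mathcal C$. If a quantity $Y$ is computed from $\nu$ and the observed success counts, write $Y'$ for its value under $\nu'$. Put
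\[
\Delta Y=|Y-Y'|,\qquad\delta Y=|\ln Y-\ln Y'| .
\]
At both ends of an experiment run $c^n$ we have $\delta w_c\lesssim\eta(n)$.

Consider the experiment of arm $a$ with pivot $b$. Let $x^{(1)},\dots,x^{(4)}$ be its {\em corners}, the states where consecutive runs meet. For $c\in\{a,b\}$ put
\[
z_c=n_c/x_c^{(1)}\in(0,1],\qquad g_c=\alpha\ln(1+z_c).
\]
Put also
\[
\lambda_a=\lambda_a(x^{(1)}),\qquad p_a=\frac{\eta(n_a)}{z_a},\qquad q_a=\frac{\eta(n_b)}{\lambda_az_a}.
\]

\begin{lemma}\label{lem:exp}
The following hold, Parts 2 and 3 whenever their right side is below a small constant.
\begin{enumerate}
\item $\Delta g_a+\Delta g_b\lesssim\eta(n_a)$.
\item $\delta\lambda_a\lesssim p_a+q_a$.
\item $\delta z_a+\delta\alpha\lesssim p_a+\min\{p_a,q_a\}/z_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar g=\alpha\ln\frac{1+2z_a}{1+z_a}$. From corner to corner, $\ln(w_b/w_a)$ changes by $g_a$, $-g_b$ and $\bar g$. Since $n_a\le n_b$, this proves Part 1, and also $\Delta\bar g\lesssim\eta(n_a)$. As $g_a\asymp\bar g\asymp z_a$, we get $\delta g_a+\delta\bar g\lesssim p_a$ when $p_a$ is small.

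Let $W_j=w_b(x^{(j)})$. These four numbers have the same order, and
\[
W_2-W_1=\lambda_aW_1(e^{g_a}-1),\qquad W_4-W_3=\lambda_aW_1e^{g_a-g_b}(e^{\bar g}-1).
\]
Both differences have order $\lambda_az_aW_1$. So $\delta(W_2-W_1)+\delta(W_4-W_3)\lesssim q_a$ when $q_a$ is small. The first identity now gives Part 2.

Divide the second identity by the first, and use Part 1 and the fact that $\ln((e^g-1)/g)$ is Lipschitz in $g$. This gives $\delta(\bar g/g_a)\lesssim q_a+\eta(n_a)$ when $q_a$ is small. Combined with the direct bound $O(p_a)$, it yields
\[
\delta(\bar g/g_a)\lesssim\eta(n_a)+\min\{p_a,q_a\}.
\]
Now $1+\bar g/g_a=\chi(z_a)$, where $\chi(z)=\ln(1+2z)/\ln(1+z)$. This function extends smoothly to $[0,1]$, with $\chi'(0)=-1$. For $z>0$, the derivative $\chi'(z)$ has the sign of $2f(z)-f(2z)$, where $f(z)=(1+z)\ln(1+z)$. This is negative, since $f$ is strictly convex and $f(0)=0$.

So $|\chi'|\gtrsim1$, and $\Delta z_a\lesssim\eta(n_a)+\min\{p_a,q_a\}$. Dividing by $z_a$ bounds $\delta z_a$. The bound on $\delta\alpha$ follows from $\alpha=g_a/\ln(1+z_a)$.
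\end{proof}

\subsubsection{The pilot phase and the sample sizes}

Let arm $a$ have the smallest head start $K$. In a pilot iteration of size $n$, it is not the pivot in at least one round, and there $z_a\asymp n/(K+n)$. Part 3 of Lemma~\ref{lem:exp} bounds $\delta\alpha$ and $\delta x_a^{(1)}=\delta z_a$ by $O(\eta(n)/z_a^2)$, when this is small. Further successes only decrease $\delta x_a$. So the pilot stops once $\eta(n)/z_a^2$ is a small multiple of $1/\ln T$, and its last size is
\begin{equation}\label{eq:pilot}
n=\tO(K^{4/5}).
\end{equation}
At level 0 it stops after the first iteration, so $n=\tO(1)$.

When the pilot stops, $\hat x_c\asymp x_c$ for every arm $c$. To see this, let $b$ be the pivot of the last round. At its corners, $w_a/w_b\asymp(x_b/x_a)^\alpha$ is known within a constant factor. Since $|\hat\alpha-\alpha|\le1/\ln T$, so is $x_b/x_a$. Popularities change by bounded factors after the warm-up, and one of them is known within a factor $2$.

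Replacing $\hat\alpha$ by $\alpha$ in any of the powers below changes it by a bounded factor. We therefore drop the hats in orders of magnitude, and write $d=d_i$.

In the exploration phase $M\le2T$, so $\eps/2\le y\le1$. Also $r_a\le r_b=1$, and $n_b=O(\eps T)$. Both $\hat x_a$ and $yMr_a^\gamma$ are at most $r_aM$, and one of them equals it. So after the warm-up $x_a\asymp r_aM$ for every arm. Write $r_a=y^t$ with $0\le t\le1/(1-\gamma)$. Then, for $a\ne b$,
\begin{equation}\label{eq:orders}
n_a\asymp n_by^{\gamma t},\qquad z_a\asymp y^{1-(1-\gamma)t},\qquad\lambda_a\asymp y^{\alpha t},\qquad z_b\asymp y .
\end{equation}
Call a quantity {\em large} if it is at least $c\eps^{-2}$, for a suitably small constant $c>0$.

\begin{lemma}\label{lem:sizes}
In the exploration phase, the following hold for every $a\ne b$.
\begin{enumerate}
\item At every level, $n_a$ is large.
\item At levels 1 and 2, $n_az_a^2$ is large.
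\item At levels 1 and 2, if $\hat\alpha\le2/3$ then $n_b\lambda_a^2z_a^2$ is large. If $\hat\alpha>2/3$ then $n_ay^2$ and $n_az_a^4$ are large.
\item At level 2, $\max\{n_a,n_b\lambda_a^2\}\cdot\max\{y^2,z_a^4\}$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M=T(\eps/y)^{1/\alpha}$, $T=\eps^{-d}$ and $d\ge d_0\ge2+1/\alpha$. Hence
\[
n_by^{d-3}\ge My^{d-2}=\eps^{-2}(y/\eps)^{d-2-1/\alpha}\gtrsim\eps^{-2}.
\]
So $n_by^j$ is large whenever $j\le d-3$. By \eqref{eq:orders}, each product in the lemma has this form with $j$ affine in $t$. It suffices to check the endpoints of the range of $t$.

In Part 1, $j=\gamma t\le\gamma/(1-\gamma)=d_0-3$. In Part 2, the endpoint values are $2$ and $d_0-3$, and $d_1\ge5$.

In Part 3, note that $2(\alpha+\gamma-1)\le\gamma$ exactly when $\alpha\le2/3$. The first two products have $j=2+2(\alpha+\gamma-1)t$ and $j=2+\gamma t$. Each is at most $d_1-3$ in its range of $\alpha$. For $n_az_a^4$ the endpoint values are $4$ and $d_0-3$, and $d_1>7$ when $\alpha>2/3$.

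In Part 4, let $\omega=\min\{\gamma,2\alpha\}$ and $t_0=1/(2(1-\gamma))$. For $t\le t_0$ use the factor $y^2$, which gives $j=2+\omega t\le d_2-3$. For $t_0\le t\le2t_0$ use $z_a^4$. The endpoint values are then $2+\omega t_0\le d_2-3$ and $\omega/(1-\gamma)\le d_0-3$.
\end{proof}

\subsubsection{What the exploration phase reveals}

Call a positive quantity $Y$ {\em accurate} if $\delta Y=\tO(\eps)$ uniformly over $\nu'$ in the final set $\mathcal C$. Sums, products and quotients of boundedly many accurate quantities are accurate. Call a state {\em late} if it starts or ends an experiment run of the exploration phase.

\begin{lemma}\label{lem:ident}
Let $x$ be the last late state, and let $D=\ln(\max_cx_c/\min_cx_c)$. Then $\mu_c$ and $x_c/\alpha$ are accurate for every arm $c$, and $D\,\delta\alpha=\tO(\eps)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sizes}(1), $w_c$ is accurate at the ends of each experiment run of arm $c$. At level 0 the shares are known, so $\mu_c=1/(w_c\lambda_c)$ is accurate and we are done.

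Assume level 1 or 2. Fix an arm $a_0\ne b$, and let $z_b$, $g_b$ and $W_j$ refer to its experiment. Lemmas~\ref{lem:exp} and~\ref{lem:sizes} give the following facts.
\begin{itemize}
\item[(A)] For each $a\ne b$, $p_a=\tO(\eps)$ and $g_a$ is accurate.
\item[(B)] If $\hat\alpha\le2/3$, then for each $a\ne b$ the share $\lambda_a$ is accurate at the first corner of its experiment.
\item[(C)] The exponent $\alpha$ is accurate at level 1, and whenever $\max\{n_{a_0},n_b\lambda_{a_0}^2\}z_{a_0}^4$ is large. The latter holds if $\hat\alpha>2/3$.
\end{itemize}

{\em Step 1: reduction to $g_c$.} For $a\ne b$ we have $z_a\delta\alpha\lesssim p_a$. This follows from Lemma~\ref{lem:exp}(3) if $p_a/z_a$ is small, and from $\delta\alpha=O(1)$ otherwise. Also $z_b\lesssim z_{a_0}$ by \eqref{eq:orders}. Since $z_c=e^{g_c/\alpha}-1$, we have $\Delta z_c\lesssim\Delta g_c+z_c\delta\alpha$. Hence, for every arm $c$,
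\begin{equation}\label{eq:star}
z_c\,\delta\alpha+\Delta z_c=\tO(\eps).
\end{equation}
At a late state $x_c=(1+kz_c)n_c/z_c$, where $k$ is a known bounded integer and $1+kz_c\asymp1$. Thus
\[
\frac{x_c}{\alpha}=\frac{n_c}{g_c}\cdot\frac{\ln(1+z_c)}{z_c}\cdot(1+kz_c).
\]
By \eqref{eq:star} the last two factors are accurate. So if $g_c$ is accurate, then $x_c/\alpha$ is accurate at all late states. By (A) this covers every $c\ne b$.

By \eqref{eq:star}, $(1+kz_c)^\alpha$ is accurate as well. So for every arm, including $b$, the ratio of the values of $x_c^\alpha$ at two late states is accurate.

{\em Step 2: $g_b$ is accurate.} By (C) and Parts 3 and 4 of Lemma~\ref{lem:sizes}, one of the following cases holds.

\underline{Case 1 ($n_{a_0}y^2$ is large).} Lemma~\ref{lem:exp}(1) gives $\delta g_b\lesssim\eta(n_{a_0})/y=\tO(\eps)$.

\underline{Case 2 ($\hat\alpha\le2/3$ and $\alpha$ is accurate).} Work at the first corner of the experiment of $a_0$. For $a\ne b$, $x_a$ is accurate by Step 1. So is $x_a^\alpha$, since $\ln x_a=O(\ln T)$. By (B), the sum $\sum_cx_c^\alpha=x_{a_0}^\alpha/\lambda_{a_0}$ is accurate. The term $x_b^\alpha$ is at least a constant fraction of this sum, so subtracting the other terms shows that it is accurate. Hence $x_b$, $z_b$ and $g_b$ are accurate.

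\underline{Case 3 ($\hat\alpha\le2/3$ and $n_b\lambda_{a_0}^2y^2$ is large).} For $a\ne b$, the quantity $\lambda_aw_b=(x_a/x_b)^\alpha/\mu_b$ is accurate at one late state by (B). By the last sentence of Step 1, it is accurate at all of them. Now
\[
W_2-W_3=(1-e^{-g_b})\sum_{a\ne b}\lambda_a(x^{(2)})\,w_b(x^{(2)})\gtrsim y\lambda_{a_0}W_2 .
\]
Therefore $\delta(W_2-W_3)\lesssim\eta(n_b)/(y\lambda_{a_0})=\tO(\eps)$. So $1-e^{-g_b}$ is accurate, and hence so is $g_b$.

Thus $x_c/\alpha$ is accurate for all arms at all late states, and so is every ratio $x_c/x_a$.

{\em Step 3: the exponent.} Let $\bar z=\max_cz_c$. Since $D=O(\ln T)$, by (C) we may assume $\hat\alpha\le2/3$. By \eqref{eq:star} we may assume that $D/\bar z$ exceeds a large constant.

For $a\ne b$, let $\tilde x$ be the first corner of its experiment, and put
\[
\Phi_a(s)=\ln\sum_c(\tilde x_c/\tilde x_a)^s .
\]
Then $\Phi_a(\alpha)=-\ln\lambda_a$. By (B) and the accuracy of the ratios, $|\Phi_a(\alpha)-\Phi_a(\alpha')|=\tO(\eps)$. The derivative of $\Phi_a$ at $s\in\mathcal I$ is the average of the numbers $\ln(\tilde x_c/\tilde x_a)=\ln(x_c/x_a)+O(\bar z)$, with weights proportional to $\tilde x_c^{\,s}$.

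If some $a\ne b$ minimizes $x_a$, then for this $a$ the derivative is at least $D/m-O(\bar z)$. Otherwise $b$ is the least popular arm. Since $x_b\asymp M$, all weights then have order $1$. For $a\ne b$ maximizing $x_a$, the derivative is at most $-cD+O(\bar z)$ with $c>0$ a constant. In both cases the derivative has a fixed sign and magnitude $\gtrsim D$. So $D\,\delta\alpha=\tO(\eps)$.

{\em Step 4: the qualities.} At any late state,
\[
\delta\big((x_c/x_a)^\alpha\big)\lesssim\delta(x_c/x_a)+(D+\bar z)\,\delta\alpha=\tO(\eps).
\]
So all shares are accurate, and so is $\mu_c=1/(w_c\lambda_c)$.
\end{proof}

\begin{lemma}\label{lem:commit}
The arm $a$ chosen for exploitation satisfies $v_a(x)\ge v_c(x)-\tO(\eps T)$ for every arm $c$.
\end{lemma}

\begin{proof}
Use the coordinates $\ell_j=\ln x_j$, and define
\[
\Psi_c(\ell,\alpha,u)=\ln\big(\mu_c\tau_c(x,e^u)\big)
=u+\ln\int_0^1\Big(1+\sum_{j\ne c}\exp\big\{\alpha\ell_j-\alpha\ln(e^{\ell_c}+se^u)\big\}\Big)ds .
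\]
This does not depend on $\mu$. On the region $|\ell_j|,|u|\le2\ln T$, the expression in braces has gradient $O(\ln T)$ and bounded Hessian. So the first and second derivatives of $\Psi_c$ are $O(\ln^2T)$ there. Also $\partial_u\Psi_c\ge1-\alpha$, because $w_c(x+se_c)\le(v/s)^\alpha w_c(x+ve_c)$ for $0<s\le v$.

Let $\nu'$ be the member of $\mathcal C$ used for the choice. Put $h=\ln(\alpha'/\alpha)$, $u=\ln v_a(x)$ and $u'=\ln v_a'(x')$. Both fluid values lie in $[1,T]$, since the waits are $O(T^\alpha)$ and $O(T^{\alpha'})$. Lemma~\ref{lem:ident} says that
\[
\ell'=\ell+h\mathbf 1+\tO(\eps),\qquad D|h|=\tO(\eps).
\]
The equations $\Psi_a(\ell,\alpha,u)=\ln(\mu_aT)$ and $\Psi_a(\ell',\alpha',u')=\ln(\mu_a'T)$ then give $|u'-u|=\tO(|h|+\eps)$.

The function $H=\Psi_a-\Psi_c$ vanishes on the set where all $\ell_j$ are equal. So does its derivative in the direction $(h\mathbf 1,\alpha'-\alpha,u'-u)$, which is parallel to that set. The segment from $(\ell,\alpha,u)$ to $(\ell+h\mathbf 1,\alpha',u')$ stays within distance $O(D)$ of the set. By the Hessian bound, $H$ changes along this segment by $\tO(D(|h|+\eps))=\tO(\eps)$. Therefore
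\[
H(\ell,\alpha,u)\le H(\ell',\alpha',u')+\tO(\eps)\le\ln(\mu_a'/\mu_c')+\tO(\eps).
\]
The second inequality holds because $a$ has the largest fluid value under $\nu'$. The qualities are accurate, so this says $\tau_c(x,v_a(x))\ge T-\tO(\eps T)$. Now apply \eqref{eq:slope}.
\end{proof}

\subsubsection{The cost of exploration}

Let $s_c=x_c-\theta_c$ be the number of successes of arm $c$ before exploitation, and put
\[
Z=\sum_cs_c\Big[(M/x_c)^\alpha+(T/x_c)^{1-\alpha}\Big].
\]
We first show that $Z=\tO(\eps T)$. We have $s_c=O(n+n_c)$, where $n$ is the last pilot size. Since $x_c\asymp r_cM$ and $y=\eps(T/M)^\alpha$, the contribution of $n_c$ has order
\[
yMr_c^{\gamma-\alpha}+yM^\alpha T^{1-\alpha}r_c^{\gamma+\alpha-1}\lesssim\eps T .
\]
The pilot contributes $O(n(T/K)^\gamma)$, where $K=\min_c\theta_c$. At level 0 this is $\tO(T^\gamma)$. At levels 1 and 2 it is $\tO(T^{\max\{4/5,\gamma\}})$ by \eqref{eq:pilot}, and there $d\ge5$. As $\gamma<1-1/d_0$, both bounds are $\tO(\eps T)$.

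Next, $Z$ bounds the time spent. Since $\theta_c\ge1$, we have $\theta_c+j\ge x_c(j+1)/(s_c+1)$ for $0\le j\le s_c$. So the successes before exploitation add to the clock $L$ at most a constant times
\[
\sum_c\sum_{j<s_c}\Big(\frac{M}{\theta_c+j}\Big)^\alpha\lesssim\sum_cs_c(M/x_c)^\alpha\le Z .
\]
Whether or not exploitation begins by time $T$, it follows that $L_T\le O(Z)+w_a(x)+\tau_a(x,\Gamma_T)$. By \eqref{eq:slope},
\begin{equation}\label{eq:time}
\Gamma_T\ge v_a(x)-|L_T-T|-O(Z+T^\alpha).
\end{equation}

Finally, $Z$ bounds the loss from diverted users. We have $x_j^\alpha-\theta_j^\alpha\le s_jx_j^{\alpha-1}$. So for every arm $c$ and every $v\le T$,
\[
\tau_c(x,v)\le\tau_c(\theta,v)+\frac1{\underline\mu}\sum_js_jx_j^{\alpha-1}\int_0^Ts^{-\alpha}\,ds\le\tau_c(\theta,v)+O(Z).
\]
Taking $v=v_c(x)$ and using \eqref{eq:slope} gives $\max_cv_c(x)\ge v^*-O(Z)$.

Combining this with Lemma~\ref{lem:commit} and \eqref{eq:time}, every good outcome satisfies
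\[
\Gamma_T\ge v^*-|L_T-T|-\tO\big(T^{1-1/d_i(\alpha)}\big).
\]
The other outcomes have probability at most $1/T$, so they contribute at most $1$ to $\E[v^*-\Gamma_T]$. Taking expectations and applying Proposition~\ref{prop:fluid} proves the theorem. \qed

\end{document}
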